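# Outer Approximation without Redundant Cuts: Polytopes with Many Vertices and a Disproof of Erickson's Spread Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many vertices an outer approximation algorithm for concave minimization can produce when none of its cuts is redundant. Put $\kappa(d)=\lfloor d^2/4\rfloor+1$. We obtain three results in fixed dimension. (1) For $n\ge5$ there are well-scaled problems in $R^n$ on which the algorithm of Yamada and Tanaka with tolerance $\varepsilon$ makes only essential cuts and ends with $\Omega(\varepsilon^{-\kappa(n-1)/2})$ vertices, although $O(\varepsilon^{-(n-1)/2})$ vertices suffice to certify the same accuracy. (2) For $d\ge4$ there are point sets in $R^d$ of spread at most $\Delta$ whose Delaunay triangulations have $\Omega(\Delta^{\kappa(d)})$ simplices. Thus the bound $O(\Delta^d)$, proved by Erickson for $d=3$ and conjectured by him in general, is false in every higher dimension. (3) For sets in general position in $R^4$ we prove the matching upper bound $O(\Delta^5)$.

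**Key words:** Concave minimization, Delaunay triangulation, Outer approximation, Redundant constraint, Spread, Vertex enumeration

## 1. Introduction

An outer approximation method replaces a convex feasible set by a decreasing sequence of polytopes. The idea goes back to Kelley [13] and Veinott [15]. When the objective function is concave, each relaxed problem is solved by inspecting the vertices of the current polytope (see Horst and Tuy [11]). The number of vertices therefore matters more than the number of cuts. To ease the computation of the vertices, Yamada and Tanaka [16] proposed to cut only along extreme directions of normal cones, so that no cut ever becomes redundant. Their algorithm also returns a feasible point whose error is certified to be less than a tolerance $\varepsilon$.

Polytopes with few vertices exist. Arya, Arya, da Fonseca and Mount [2] proved that a convex body in $R^n$ has an $\varepsilon$-approximation with $O(\varepsilon^{-(n-1)/2})$ faces in total, by a careful layered construction. One may hope that the same bound comes for free when every cut is needed at the accuracy $\varepsilon$. For planes touching a ball at well separated points, this hope is essentially a conjecture of Erickson [8, Section 2.1]: the Delaunay triangulation of a set in $R^d$ of spread $\Delta$ has $O(\Delta^d)$ simplices. Here the *spread* is the ratio of the largest to the smallest distance between points of the set. Erickson proved the conjecture for $d=3$, where the bound is attained [7, 8]. To our knowledge it has remained open for all $d\ge4$.

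Our purpose is to show that the hope and the conjecture both fail, and that the true exponents are quadratic in the dimension. Let
$$\kappa(d):=\lfloor d^2/4\rfloor+1,$$
so that $\kappa(d)=3,5,7,10$ for $d=3,4,5,6$. First, for $n\ge5$ the algorithm of [16] can end with $\Omega(\varepsilon^{-\kappa(n-1)/2})$ vertices. Secondly, for $d\ge4$ a Delaunay triangulation can have $\Omega(\Delta^{\kappa(d)})$ simplices. Lastly, for sets in general position in $R^4$ the worst case is exactly of order $\Delta^5$. In high dimensions our exponents are within a factor $2+o(1)$ of the corresponding upper bounds; we do not close this gap.

Section 2 recalls the algorithm and the known bounds. Section 3 formulates three questions I, II and III. In Section 4 we construct weighted point sets on a sphere, use them to answer I and II, and answer III by a covering argument.

We use the following notation. The closed unit ball of the space under consideration is $B$, the unit sphere of $R^{m+1}$ is $\Sigma^m$, and $e_1,e_2,\dots$ are the unit coordinate vectors. We write co, bd and vol for convex hull, boundary and volume. The *width* of a compact convex set is the least distance between two parallel hyperplanes enclosing it. A set is *$\delta$-separated* if any two of its points are at distance greater than $\delta$. A set in $R^d$ is in *general position* if no $d+1$ of its points lie on a hyperplane and no $d+2$ on a sphere. Its *Delaunay simplices* are the $(d+1)$-subsets whose circumspheres enclose no point of the set. The positive constants $c$ and $C$, and those implied by $O$, $\Omega$ and $\Theta$, depend only on the dimension.

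We also use the stereographic map $\sigma:R^m\to\Sigma^m$, given by
$$\sigma(u):=\frac{(2u,\ \|u\|^2-1)}{1+\|u\|^2},\qquad \|\sigma(u)-\sigma(u')\|=\frac{2\|u-u'\|}{\sqrt{(1+\|u\|^2)(1+\|u'\|^2)}}. \tag{1}$$

## 2. Outer approximation with essential cuts

Consider the problem
$$(P)\qquad\text{minimize } f(x)\quad\text{subject to } x\in D:=\{x\in R^n: g_i(x)\le0,\ i=1,\dots,m\}.$$
The function $f$ is continuous and quasi-concave, the $g_i$ are convex and differentiable, and $D$ is compact. The combined algorithm of [16] may be written as follows.

ALGORITHM OA

**Step 0.** Take $\varepsilon>0$, a polytope $S_1\supset D$, and a point $\hat x$ with $g_i(\hat x)<0$ for all $i$.

**Step $k$.**

(i) Find a vertex $v^k$ of $S_k$ which minimizes $f$ over $S_k$.

(ii) If $v^k\in D$, put $y^k:=v^k$. Otherwise let $y^k$ be the point of $\operatorname{bd}D$ between $v^k$ and $\hat x$. Put $M_k:=\min_{j\le k}f(y^j)$, and stop if $M_k-f(v^k)<\varepsilon$.

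(iii) Select $i$ such that $g_i(y^k)=0$ and $\nabla g_i(y^k)$ is an extreme direction of the normal cone of $D$ at $y^k$. Put
$$S_{k+1}:=\{x\in S_k:\langle\nabla g_i(y^k),x-y^k\rangle\le0\}.$$

A cut is *essential* if its removal changes the polytope. We shall work with a stronger property, which requires the change to be visible at the accuracy $\varepsilon$. For a finite set $A\subset R^n$, put
$$D_A:=\{x\in R^n:\langle a,x\rangle\le1\text{ for all }a\in A\}.$$
The inequality of $a\in A$ is *$\varepsilon$-essential* if some point $p_a$ satisfies all the other inequalities and $\langle a,p_a\rangle=1+\varepsilon$.

THEOREM 2.1. *(See [2].) For all sufficiently small $\varepsilon>0$, every convex body of unit diameter in $R^n$ is within Hausdorff distance $\varepsilon$ of a polytope with $O(\varepsilon^{-(n-1)/2})$ faces in total.*

In particular, if $B\subset D\subset3B$, a slight dilation gives a polytope $S$ with $D\subset S\subset(1+\varepsilon/2)D$ and $O(\varepsilon^{-(n-1)/2})$ vertices.

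THEOREM 2.2. *(See [14].) A polytope in $R^n$ with $N$ facets has $O(N^{\lfloor n/2\rfloor})$ vertices, and a polytope with $N$ vertices has $O(N^{\lfloor n/2\rfloor})$ facets.*

A packing argument in the manner of Dudley [6] gives the following consequence.

COROLLARY 2.1. *Let $0<\varepsilon\le1$ and $B\subset D_A\subset3B$. If all inequalities of $D_A$ are $\varepsilon$-essential, then $D_A$ has $O(\varepsilon^{-n^2/4})$ vertices.*

*Proof.* For distinct $a,b\in A$ we have $\langle a-b,p_a-p_b\rangle\ge2\varepsilon$, and hence $\|(a+p_a)-(b+p_b)\|^2\ge8\varepsilon$. Since $\|a\|\le1$ and $p_a\in(1+\varepsilon)D_A$, the points $a+p_a$ lie in $7B$. Thus $|A|=O(\varepsilon^{-n/2})$, and Theorem 2.2 applies. □

## 3. Three questions on the number of vertices

The exponent in Theorem 2.1 is linear in $n$, and the one in Corollary 2.1 is quadratic. This leads to the following questions.

I. If all cuts of the algorithm OA are $\varepsilon$-essential, do its polytopes have $O(\varepsilon^{-(n-1)/2})$ vertices, or at least $\varepsilon^{-O(n)}$ vertices?

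II. Does every set of spread $\Delta$ in general position in $R^d$ have $O(\Delta^d)$ Delaunay simplices?

III. If not, what is the exact order in the first dimension where this bound fails?

Let us explain how I and II are related. Suppose that $A$ is a $\sqrt{2\varepsilon}$-separated set of unit vectors in $R^n$. Then $\langle a,b\rangle<1-\varepsilon$ for distinct $a,b\in A$, so the points
$$p_a:=(1+\varepsilon)a \tag{2}$$
show that all inequalities of $D_A$ are $\varepsilon$-essential. If $D_A$ is bounded, its vertices correspond by polarity to the facets of $\operatorname{co}A$. On the other hand, $\sigma$ carries the Delaunay simplices of a set $P\subset R^d$ to facets of $\operatorname{co}\sigma(P)$. With $d=n-1$ and $\Delta$ of order $\varepsilon^{-1/2}$, the bounds $\Delta^d$ and $\varepsilon^{-(n-1)/2}$ agree.

The familiar bad examples do not settle these questions. Cyclic polytopes attain the bound of Theorem 2.2, but a curve of bounded length carries only $O(\Delta)$ points at mutual distance $1/\Delta$, so the resulting exponent is linear in the dimension. Bremner [4] showed that incremental algorithms can produce intermediate polytopes much larger than their output, but his bounds do not involve a tolerance. We need point sets which fill a region of high dimension and still span many faces.

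## 4. Answers to the questions

### 4.1. WEIGHTED POINT SETS ON A SPHERE

A *weighted set* $(X,w)$ consists of a finite set $X\subset R^d$ and a function $w:X\to R$. A nonempty set $T\subset X$ is a *cell* if there is an affine function $\ell$ such that
$$w=\ell\ \text{ on }T,\qquad w>\ell\ \text{ on }X\setminus T.$$
We then say that $\ell$ *exposes* $T$. An affinely independent cell is called a *simplex*, and it is *full* if it has $d+1$ points. The cells correspond to the lower faces of the convex hull of the points $(x,w(x))$.

LEMMA 4.1. *Let $\ell$ expose a simplex $T$ of $(X,w)$. After a sufficiently small change of the points and weights, $T$ is still a simplex. It is exposed by an affine function which tends to $\ell$ as the change tends to zero.*

*Proof.* Since $T$ is affinely independent, equality on $T$ can be restored by adding to $\ell$ an affine function which tends to zero. The finitely many strict inequalities persist. □

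This subsection is devoted to the following theorem.

THEOREM 4.1. *Let $d\ge3$ and let $\delta>0$ be sufficiently small. There is a maximal $\delta$-separated set $X\subset\Sigma^{d-1}$ with weights $w$ such that $(X,w)$ has at least $c\,\delta^{-\kappa(d)}$ full simplices.*

In all the constructions below, $\eta>0$ is chosen last, after $\delta$ and the other data have been fixed. It has to meet only finitely many conditions, each of which holds for all small $\eta$.

#### 4.1.1. *Dimensions three and four*

We cut the sphere into about $1/\delta$ parallel layers, and arrange that at least half of the pairs in each layer are simplices. Erickson [8, Section 5] used many thin pieces of quadratic complexity for regular triangulations in $R^3$. Exposing points by the square of a polynomial is the classical device for neighborly embeddings (see [10, 12]). The useful fact here is that a two-dimensional sphere needs only two further coordinates for this purpose.

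LEMMA 4.2. *For $d\in\{3,4\}$ and small $\delta$, there is a weighted $\delta$-separated subset of $\Sigma^{d-1}$ with at least $c\,\delta^{-(2d-3)}$ two-point simplices.*

*Proof.* Put $m:=d-2$. We first construct a model of one layer. Let $U\subset[0,1]^m$ be a slightly perturbed grid of spacing $4\delta$ with at least $c\,\delta^{-m}$ points. By (1), $\sigma(U)$ is $2\delta$-separated. The affine functions of $\sigma(u)$ are exactly the functions
$$\frac{\alpha+\langle\beta,u\rangle+\gamma\|u\|^2}{1+\|u\|^2}. \tag{3}$$
The model consists of the points $(\sigma(u),q(u))\in R^d$, $u\in U$, with weights $w_0(u)$, where $q$ and $w_0$ are defined as follows.

*Case 1: $m=1$.* Put
$$q(u):=\frac{u^3}{1+u^2},\qquad w_0(u):=\frac{u^4}{1+u^2}.$$
For distinct $a,b\in U$, the function $(u-a)^2(u-b)^2/(1+u^2)$ is nonnegative and vanishes only at $a$ and $b$. By (3), it equals $w_0$ minus an affine function of $(\sigma,q)$. Hence every pair is a simplex of the model.

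*Case 2: $m=2$.* Choose the perturbation so that no three points of $U$ are collinear and no two lie on a line of slope $\pm1$. After exchanging the coordinates if necessary, at least half of the pairs lie on a line $u_2=su_1+b$ with $|s|<1$. Put
$$q(u):=\frac{u_1u_2}{1+\|u\|^2},\qquad w_0(u):=\frac{u_2^2}{1+\|u\|^2}.$$
For such a line we have
$$(u_2-su_1-b)^2=(1-s^2)u_2^2-2su_1u_2+s^2\|u\|^2+2sbu_1-2bu_2+b^2 .$$
Divide this by $(1-s^2)(1+\|u\|^2)>0$. By (3), the quotient is $w_0$ minus an affine function of $(\sigma,q)$. It is nonnegative, and it vanishes at exactly two points of $U$.

In both cases the model has at least $c\,\delta^{-2m}$ two-point simplices.

Next, we place copies of the model on $\Sigma^{d-1}$. For the integers $0\le j\le1/(4\delta)$, put $t_j:=2j\delta$ and $r_j:=\sqrt{1-t_j^2}\ge\sqrt3/2$. The $j$th layer consists of the points
$$\bigl(\sqrt{1-t^2}\,\sigma(u),\ t\bigr),\qquad t=t_j+\eta q(u),\quad u\in U,$$
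with weights
$$w:=2t_jt-t_j^2+\eta^2w_0(u).$$
For small $\eta$, the union of the layers is $\delta$-separated.

The affine map $F_j(x',t):=(x'/r_j,\ (t-t_j)/\eta)$ takes the points of the $j$th layer to points which tend to those of the model as $\eta\to0$. Let $T$ be a simplex of the model. By Lemma 4.1, there are affine functions $\ell_\eta$, with coefficients bounded as $\eta\to0$, such that $w_0-\ell_\eta\circ F_j$ is nonnegative on the $j$th layer and vanishes there exactly on the copy of $T$. Put
$$\ell(x',t):=2t_jt-t_j^2+\eta^2\ell_\eta(F_j(x',t)).$$
The last term tends to zero uniformly on the sphere. On the $j$th layer we have $w-\ell=\eta^2(w_0-\ell_\eta\circ F_j)$. On the $i$th layer, $i\ne j$, the function $w-\ell$ tends to $(t_i-t_j)^2>0$. Hence $\ell$ exposes the copy of $T$ when $\eta$ is small.

Consequently, there are at least $c\,\delta^{-1-2m}=c\,\delta^{-(2d-3)}$ two-point simplices. □

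#### 4.1.2. *Adding two dimensions*

Gaining one large factor for every two dimensions is a familiar pattern, for instance in the deformed products of Amenta and Ziegler [1]. In the next lemma the new points fill a region of the whole sphere rather than a curve. This is the source of the quadratic exponent.

LEMMA 4.3. *Let $d\ge5$ and $0<\delta\le1/2$. Suppose that a weighted $\delta$-separated set $(Y,w_0)$ in $\Sigma^{d-3}$ has $N$ simplices. Then some weighted $\delta$-separated set in $\Sigma^{d-1}$ has at least $c\,\delta^{-(d-1)}N$ simplices.*

*Proof.* Write $x=(x_1,x_2,x'')\in R^d$, and identify $y\in Y$ with $(0,0,y)$. Take a $\delta$-separated set
$$Z\subset\{x\in\Sigma^{d-1}:x_1>1/2\}$$
with $|Z|\ge c\,\delta^{-(d-1)}$. After a small perturbation on the sphere, the ratios $z_2/z_1$, $z\in Z$, are distinct. The set $Y\cup Z$ is $\delta$-separated. Define
$$w:=\eta w_0\ \text{ on }Y,\qquad w(x):=x_2^2/x_1\ \text{ on }Z.$$

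Let $T$ be a simplex of $(Y,w_0)$, exposed by $\ell_0$. Let $z\in Z$, and put $s:=z_2/z_1$ and
$$\ell(x):=2sx_2-s^2x_1+\eta\Bigl(\ell_0(x'')-\frac{x_1}{z_1}\,\ell_0(z'')\Bigr).$$
On $Y$ we have $w-\ell=\eta(w_0-\ell_0)$. On $Z$ we have
$$w(x)-\ell(x)=\frac{(x_2-sx_1)^2}{x_1}-\eta\Bigl(\ell_0(x'')-\frac{x_1}{z_1}\,\ell_0(z'')\Bigr).$$
This vanishes at $z$. It is positive at the other points of $Z$ when $\eta$ is small, because the ratios are distinct. Therefore $\ell$ exposes $T\cup\{z\}$. This set is affinely independent, since $z_1>0$ and $T$ lies in the hyperplane $x_1=0$. Different pairs $(T,z)$ give different simplices. □

*Proof of Theorem 4.1.* We have $\kappa(d)=2d-3$ for $d=3,4$, and $\kappa(d)=\kappa(d-2)+d-1$. By induction, Lemmas 4.2 and 4.3 give a weighted $\delta$-separated subset of $\Sigma^{d-1}$ with at least $c\,\delta^{-\kappa(d)}$ simplices.

Extend it to a maximal $\delta$-separated set $X$. If the added points receive sufficiently large weights, all these simplices remain. Next, perturb the weights so that $\sum\lambda_xw(x)\ne0$ for each minimal affine dependence $(\lambda_x)$ among the points of $X$. The simplices remain by Lemma 4.1, and now every cell is a simplex.

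Since $X$ affinely spans $R^d$, every lower face lies in a lower facet. Thus every simplex lies in a full simplex. A full simplex contains fewer than $2^{d+1}$ simplices, and the assertion follows. □

### 4.2. ANSWER TO QUESTION I

THEOREM 4.2. *Let $n\ge5$ and let $\varepsilon>0$ be sufficiently small. There is a $\sqrt{2\varepsilon}$-separated set $A$ of $\Theta(\varepsilon^{-(n-2)/2})$ unit vectors in $R^n$ such that*

*(i) $B\subset D_A\subset3B$, and all inequalities of $D_A$ are $\varepsilon$-essential;*

*(ii) $D_A$ has at least $c\,\varepsilon^{-\kappa(n-1)/2}$ vertices.*

*Proof.* Apply Theorem 4.1 with $d=n-1$ and $\delta=\sqrt{8\varepsilon}\le1/2$. Let $A$ consist of $e_n$ and the points
$$a(x):=\bigl(\sqrt{1-t^2}\,x,\ t\bigr),\qquad t=-\tfrac12+\eta w(x),\quad x\in X.$$
By maximality, $|X|=\Theta(\delta^{-(n-2)})$. For small $\eta$, the set $A$ is $\delta/2$-separated, and $\delta/2=\sqrt{2\varepsilon}$.

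We first prove (i). Every point of $\Sigma^{d-1}$ is within distance $\delta$ of $X$, so $\operatorname{co}X\supset(1-\delta^2/2)B\supset\frac78B$. For $\eta=0$, the set $\operatorname{co}A$ therefore contains the cone with apex $e_n$ and a base of radius $3/4$ at height $-1/2$. This cone contains $B/\sqrt5$. Hence $\frac13B\subset\operatorname{co}A\subset B$ for small $\eta$, and polarity gives $B\subset D_A\subset3B$. The inequalities are $\varepsilon$-essential by (2).

We next prove (ii). The first $d$ coordinates of $a(x)$, multiplied by $2/\sqrt3$, tend to $x$ as $\eta\to0$. Let $T$ be a full simplex of $(X,w)$. By Lemma 4.1, there are affine functions $\ell_\eta$ with bounded coefficients such that
$$(x',t)\mapsto t+\tfrac12-\eta\,\ell_\eta(2x'/\sqrt3)$$
is nonnegative at every $a(x)$ and vanishes exactly when $x\in T$. For small $\eta$ it is positive at $e_n$, and the $n$ points $a(x)$, $x\in T$, are affinely independent. Thus each full simplex gives its own facet of $\operatorname{co}A$, and hence its own vertex of $D_A$. □

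We now show that the algorithm has to build this polytope, even when the feasible set is defined by one differentiable constraint.

THEOREM 4.3. *Let $A$ be as in Theorem 4.2, let $f(x):=-\max_{a\in A}\langle a,x\rangle$, and let $S_1\supset4B$ be any polytope. The function $f$ is concave and $1$-Lipschitz. In each of the following cases, the algorithm OA makes exactly $|A|$ cuts, all of them $\varepsilon$-essential, and ends with the polytope $D_A$, which has at least $c\,\varepsilon^{-\kappa(n-1)/2}$ vertices.*

*(i) The constraints are $\langle a,x\rangle-1\le0$, $a\in A$, and $\hat x$ is any interior point of $D_A$.*

*(ii) The only constraint is*
$$g(x):=\sum_{a\in A}\bigl(\max\{0,\langle a,x\rangle-1+\tau\}\bigr)^2-\tau^2\le0 .$$
*Here $\hat x\in\frac12B$ lies outside a certain finite union of hyperplanes, and $\tau>0$ is sufficiently small depending on $A$, $S_1$ and $\hat x$.*

*Proof.* For $A'\subset A$ put $S(A'):=S_1\cap D_{A'}$. If $a\in A\setminus A'$, then the point $p_a$ of (2) lies in $S(A')$. Hence
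$$\min f(S(A'))\le-1-\varepsilon\quad\text{whenever }A'\ne A. \tag{4}$$
In both cases $D\subset D_A$, so that $M_k\ge-1$. Thus, if $S_k=S(A')$ with $A'\ne A$, then $v^k\notin D_A$ and the algorithm does not stop.

In case (i), each cut is a new inequality of $D_A$. We show that this also holds in case (ii). Let $V$ be the finite set of points outside $D_A$ which are vertices of some $S(A')$. Take $\hat x$ outside all affine hulls of sets $\{v\}\cup G$, where $v\in V$ and $G$ is a face of $D_A$ of dimension at most $n-2$. Then, for each $v\in V$, the segment from $\hat x$ to $v$ meets $\operatorname{bd}D_A$ at a point $y$ where exactly one inequality, say that of $a$, is active.

Take $\tau<1/2$ smaller than the slacks of all inactive inequalities at these finitely many points $y$. Then $g(\hat x)<0$, $g(y)=0$ and $\nabla g(y)=2\tau a$. So $y$ is the boundary point found by the algorithm, and its cut is $\langle a,x\rangle\le1$.

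In both cases the algorithm therefore reaches $S(A)=D_A$ after $|A|$ cuts. At that step $f(v^k)=-1=f(y^1)$, and it stops. □

For $n\ge5$ we have $\kappa(n-1)>n-1$, and $\kappa(n-1)/2=n^2/8-O(n)$. Thus both parts of question I have a negative answer. For these very problems, Theorem 2.1 provides a polytope with $O(\varepsilon^{-(n-1)/2})$ vertices which certifies the accuracy $\varepsilon$.

REMARK 4.1. By (4), in case (i) every method that obtains its relaxations from $S_1$ by imposing some of the given constraints must end with $D_A$ in order to certify an error less than $\varepsilon$. This includes Kelley's method. Reordering the cuts, adding several at once and deleting old ones do not help.

REMARK 4.2. Bronshteyn and Ivanov [5] approximate a convex body by the convex hull of its nearest points to a net on a surrounding sphere. The bound which Theorem 2.2 gives for this construction is described as very weak in [2]. Its quadratic exponent is nevertheless unavoidable. Indeed, if $\|r\|\le\sqrt{\varepsilon/2}$, then
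$$\langle a+r,b-a\rangle=-\tfrac12\|a-b\|^2+\langle r,b-a\rangle<0$$
for distinct $a,b\in A$. So $a$ is the point of $\operatorname{co}A$ nearest to $2a+r$. Every net of covering radius $\sqrt{\varepsilon/2}$ on $2\Sigma^{n-1}$ therefore returns $\operatorname{co}A$ itself, with $\Omega(\varepsilon^{-\kappa(n-1)/2})$ facets.

### 4.3. ANSWER TO QUESTION II

THEOREM 4.4. *Let $d\ge4$ and let $\Delta$ be sufficiently large. There is a set of $N=\Theta(\Delta^d)$ points in general position in $R^d$, of spread at most $\Delta$, which has at least $c\,\Delta^{\kappa(d)}$ Delaunay simplices.*

*Proof.* Apply Theorem 4.1 with $\delta=7/\Delta$, and move each $x\in X$ radially to
$$p(x):=(1+\eta w(x))x .$$
As $\eta\to0$, we have $p(x)\to x$ and $(\|p(x)\|^2-1)/(2\eta)\to w(x)$. Let $T$ be a full simplex of $(X,w)$. By Lemma 4.1, there are affine functions $\ell_\eta$ with bounded coefficients such that
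$$\|p(x)\|^2\ge1+2\eta\,\ell_\eta(p(x))\qquad(x\in X),$$
with equality exactly on $T$. Hence the sphere $\|p\|^2=1+2\eta\,\ell_\eta(p)$ passes through $p(T)$ and has all other points of $p(X)$ strictly outside. It tends to the unit sphere as $\eta\to0$.

Add the points of the grid $\delta Z^d$ with norm between $2$ and $3$. For small $\eta$ they lie outside all these spheres. The resulting set has $\Theta(\delta^{-d})$ points and spread at most $6/\delta$. By Lemma 4.1, applied to the weights $\|p\|^2$, a small perturbation puts it in general position and keeps all these Delaunay simplices. The spread remains at most $7/\delta=\Delta$. □

Since $\kappa(d)>d$ for $d\ge4$, Erickson's conjecture is false in all these dimensions. The sets of Theorem 4.4 are *dense*, that is, their spread has the least possible order $N^{1/d}$. Dense sets in $R^3$ have $O(N)$ Delaunay simplices [8]. In $R^d$ they can have $\Omega(N^{\kappa(d)/d})$, and $\kappa(d)/d>d/4$.

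### 4.4. ANSWER TO QUESTION III

We prove an upper bound for the number of edges in every dimension $d\ge4$. As in [8], we use Möbius transformations to pass to two well separated clusters, and we group the edges between them into thin sets. We obtain the thin sets by a variant of the cap coverings of Ewald, Larman and Rogers [9] and Bárány and Larman [3]. The caps have prescribed width, and no bound on their depth is needed.

We shall use Minkowski's theorem that $-S\subset dS$ for every convex body $S\subset R^d$ with centroid $0$.

LEMMA 4.4. *Let $d\ge2$, let $Q\subset R^d$ be a polytope of width greater than $\delta$, and let $\varphi$ be continuous and convex on $Q$. Let $\mathcal E$ be a finite family of segments. Suppose that each $E\in\mathcal E$ has the form $\{x\in Q:\varphi(x)=\ell_E(x)\}$ for an affine function $\ell_E\le\varphi$. Then there are convex bodies $T_1,\dots,T_J\subset Q$ such that*

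*(i) every member of $\mathcal E$ lies in some $T_j$, and every $T_j$ contains a member of $\mathcal E$;*

*(ii) the width of each $T_j$ is between $\delta$ and $(4d+4)\delta$;*

*(iii) $\sum_j\operatorname{vol}T_j\le C\operatorname{vol}Q$.*

*Proof.* For $h>0$ put $S_E(h):=\{x\in Q:\varphi(x)\le\ell_E(x)+h\}$. By convexity,
$$S_E(h)\subset S_E(\lambda h)\subset z+\lambda(S_E(h)-z)\qquad(z\in E,\ \lambda\ge1). \tag{5}$$
Hence the width of $S_E(h)$ is continuous in $h$. It tends to $0$ as $h\to0$, and $S_E(h)=Q$ for large $h$. Choose $h_E$ so that $S_E:=S_E(h_E)$ has width $\delta$. The *core* of $S_E$ is its image under the homothety of ratio $1/2$ about its centroid.

Go through the segments in order of nonincreasing $h_E$. Select a segment if its core is disjoint from the cores of those already selected. The bodies $T_j$ are the sets $S_E((4d+4)h_E)$ of the selected segments. Statements (ii) and (iii) follow from (5) and the disjointness of the cores.

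To prove (i), let $F\in\mathcal E$ be a segment which was not selected. There are a selected $E$ with $h_E\ge h_F$ and a point $z$ in both cores. Let $x\in S_F$, and put
$$\theta:=\frac1{2d+1},\qquad x':=z+\theta(z-x).$$
Taking the centroid of $S_F$ as origin, we get
$$x'\in\Bigl(\frac{1+\theta}2+\theta d\Bigr)S_F=S_F .$$
The affine function $\psi:=\ell_F-\ell_E$ satisfies
$$\psi(z)\le\varphi(z)-\ell_E(z)\le h_E,\qquad \psi(x')\ge\varphi(x')-h_F-\ell_E(x')\ge-h_E .$$
Therefore
$$\psi(x)=\frac{(1+\theta)\psi(z)-\psi(x')}{\theta}\le(4d+3)h_E,$$
and $\varphi(x)-\ell_E(x)\le h_F+\psi(x)\le(4d+4)h_E$. Consequently, $F\subset S_F\subset S_E((4d+4)h_E)$. □

LEMMA 4.5. *Let $d\ge3$, $0<\delta\le1$ and $\rho:=1/100$. Let $A\subset\Sigma^d$ be $\delta$-separated. Then $\operatorname{co}A$ has at most $C\delta^{3-2d}$ edges with one end within distance $\rho$ of $e_1$ and the other within distance $\rho$ of $-e_1$.*

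*Proof.* For each such edge, choose a unit vector $\nu$ such that $\langle\nu,\cdot\rangle$ attains its maximum over $\operatorname{co}A$ exactly on that edge. Divide the edges into $O(1)$ classes so that the vectors $\nu$ of one class are within distance $\rho$ of each other. It suffices to count one class. Let $\nu_0$ be one of its vectors, and let $\pi$ be the orthogonal projection onto $\nu_0^\perp\cong R^d$. Let $A_+$ and $A_-$ be the sets of ends of its edges near $e_1$ and $-e_1$, respectively.

We first bound the number of ends projected into a convex set. Let $a,a'$ be distinct points of $A_+$, and put $z:=a-a'$. There are vectors $\nu,\nu'$ of the class with $\langle\nu,z\rangle\ge0\ge\langle\nu',z\rangle$. Moreover, $\langle a+a',z\rangle=0$. Hence
$$|\langle\nu_0,z\rangle|\le\rho\|z\|,\qquad|\langle e_1,z\rangle|\le\rho\|z\| .$$
Let $[b,b+u]$ be any edge of the class, with $b\in A_-$. Then $\|u-2e_1\|\le2\rho$ and $|\langle\nu_0,u\rangle|\le2\rho$. It follows that
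$$\|\pi u\|\ge1,\qquad\|\pi z\|\ge(1-\rho)\|z\|,\qquad|\langle\pi u,\pi z\rangle|\le5\rho\|z\| .$$
So the lines through $\pi a$ and $\pi a'$ parallel to $\pi u$ are at distance at least $(1-6\rho)\|z\|>\delta/2$. The tubes
$$\pi a+[0,1]\pi u+\tfrac\delta4B,\qquad a\in A_+,$$
are therefore disjoint, and each has volume at least $c\,\delta^{d-1}$. If a compact convex set $T$ contains $\pi[b,b+u]$ and $\pi a$, then the tube of $a$ lies in $2(T+\delta B)-\pi b$. The same argument applies to $A_-$. Consequently,
$$|\{a\in A_\pm:\pi a\in T\}|\le C\delta^{1-d}\operatorname{vol}(T+\delta B) \tag{6}$$
whenever $T$ contains the projection of an edge of the class.

Now put $Q:=\pi(\operatorname{co}A)\subset B$. If the width of $Q$ is at most $\delta$, then $\operatorname{vol}(Q+\delta B)\le C\delta$. By (6), the class has at most $|A_+||A_-|\le C\delta^{4-2d}$ edges, which is enough.

Otherwise, define on $Q$ the convex piecewise affine function
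$$\varphi(x):=\min\{t:x-t\nu_0\in\operatorname{co}A\}.$$
Each vector $\nu$ of the class satisfies $\langle\nu,\nu_0\rangle>0$. So its supporting hyperplane is the graph of an affine minorant of $\varphi$, which agrees with $\varphi$ exactly on the projected edge. Apply Lemma 4.4 to the projected edges.

Since $T_j$ has width at least $\delta$, we have $\delta B\subset T_j-T_j$, and Minkowski's theorem gives $\operatorname{vol}(T_j+\delta B)\le(d+2)^d\operatorname{vol}T_j$. Since $T_j\subset B$ has width at most $(4d+4)\delta$, we also have $\operatorname{vol}T_j\le C\delta$. Both ends of each edge are projected into one $T_j$. By (6), the number of edges is at most
$$C\delta^{2-2d}\sum_j(\operatorname{vol}T_j)^2\le C\delta^{3-2d}\sum_j\operatorname{vol}T_j\le C\delta^{3-2d}.\qquad\square$$

THEOREM 4.5. *Let $d\ge4$ and $0<\delta\le1$, and let $A\subset\Sigma^d$ be $\delta$-separated. Then $\operatorname{co}A$ has $O(\delta^{-(2d-3)})$ edges. If $d=4$ and $\operatorname{co}A$ is five-dimensional, it has $O(\delta^{-5})$ facets.*

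*Proof.* Fix $L=2^{1-i}\ge\delta$, where $i\ge0$ is an integer, and consider the edges with length in $(L/2,L]$. Cover $\Sigma^d$ by $O(L^{-d})$ caps of radius $\theta L$ with $\theta L$-separated centres, where $\theta>0$ is a small constant. The ends of each edge lie in two caps whose centres $p,q$ satisfy $L/4\le\|p-q\|\le2L$. There are $O(L^{-d})$ such pairs of caps. Fix one pair and delete the points of $A$ outside the two caps. The edges between the remaining points persist.

After a rotation, $p=\sigma(se_1)$ and $q=\sigma(-se_1)$ with $0<s\le1$. By (1), $s=\Theta(L)$. The Möbius transformation $\sigma(u)\mapsto\sigma(u/s)$ sends $p$ and $q$ to $e_1$ and $-e_1$. It maps spherical caps to spherical caps, so it preserves the edges of the convex hull. By (1), on our two caps it multiplies distances by factors between $c/L$ and $C/L$, with constants independent of the small number $\theta$.

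For small $\theta$, the images of the two caps thus lie within distance $\rho$ of $\pm e_1$, and the image points are $c\delta/L$-separated. By Lemma 4.5, the pair contributes $O((L/\delta)^{2d-3})$ edges. The total number of edges is therefore at most
$$C\sum_LL^{-d}(L/\delta)^{2d-3}=C\delta^{3-2d}\sum_LL^{d-3}=O(\delta^{3-2d}),$$
because $d\ge4$.

Finally, let $d=4$. Perturb the points on the sphere so that their convex hull is simplicial. A sufficiently small perturbation keeps the separation and does not decrease the number of facets [10, Section 5.3]. By the Dehn–Sommerville equations [10, Chapter 9], a simplicial five-dimensional polytope with $f_0$ vertices and $f_1$ edges has $2f_1-6f_0+12$ facets. This is $O(\delta^{-5})$. □

COROLLARY 4.1. *(i) As $\Delta\to\infty$, the largest number of Delaunay simplices of a set in general position in $R^4$ of spread at most $\Delta$ is $\Theta(\Delta^5)$.*

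*(ii) As $\varepsilon\to0$, the largest number of vertices of a polytope in $R^5$ whose facets touch the unit ball at $\sqrt{2\varepsilon}$-separated points is $\Theta(\varepsilon^{-5/2})$.*

*Proof.* The lower bounds are Theorems 4.4 and 4.2, since $\kappa(4)=5$. For the upper bound in (i), we may assume that the set $P$ has at least six points. Scale it to diameter $1$ and translate it into $B$. By (1), $\sigma(P)$ is $1/(2\Delta)$-separated. Each Delaunay simplex gives a facet of $\operatorname{co}\sigma(P)$, so Theorem 4.5 applies. The upper bound in (ii) follows from Theorem 4.5 by polarity. □

## 5. Conclusions

We have shown that the absence of redundant cuts does not keep an outer approximation small. In every dimension $n\ge5$, cuts along extreme normal directions can force $\Omega(\varepsilon^{-\kappa(n-1)/2})$ vertices, although each cut is needed at the accuracy $\varepsilon$ and a certificate with $O(\varepsilon^{-(n-1)/2})$ vertices exists. On our linearly constrained problems, a method that is to reach the smaller number must use inequalities other than the given constraints. The examples are nearly degenerate, and we make no claim about data of limited precision.

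The same construction disproves Erickson's conjecture for all $d\ge4$, and for $d=4$ the exact order is $\Delta^5$. For $d\ge5$ we have not determined the exponent. It is at least $\lfloor d^2/4\rfloor+1$, and it is at most $d\lceil d/2\rceil$ by Theorem 2.2, since a set of spread $\Delta$ has $O(\Delta^d)$ points. Likewise, for the polytopes of Corollary 2.1 the exponent of $1/\varepsilon$ lies between $n^2/8-O(n)$ and $n^2/4$.

## References

1. Amenta, N. and Ziegler, G.M. (1999), Deformed Products and Maximal Shadows of Polytopes, *Contemporary Mathematics* 223, 57–90.
2. Arya, R., Arya, S., da Fonseca, G.D. and Mount, D.M. (2022), Optimal Bound on the Combinatorial Complexity of Approximating Polytopes, *ACM Transactions on Algorithms* 18(4); arXiv:1910.14459.
3. Bárány, I. and Larman, D.G. (1988), Convex Bodies, Economic Cap Coverings, Random Polytopes, *Mathematika* 35, 274–291.
4. Bremner, D. (1999), Incremental Convex Hull Algorithms Are Not Output Sensitive, *Discrete & Computational Geometry* 21, 57–68.
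5. Bronshteyn, E.M. and Ivanov, L.D. (1975), The Approximation of Convex Sets by Polyhedra, *Siberian Mathematical Journal* 16, 852–853.
6. Dudley, R.M. (1974), Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory* 10, 227–236.
7. Erickson, J. (2003), Nice Point Sets Can Have Nasty Delaunay Triangulations, *Discrete & Computational Geometry* 30, 109–132; arXiv:cs/0103017.
8. Erickson, J. (2005), Dense Point Sets Have Sparse Delaunay Triangulations, *Discrete & Computational Geometry* 33, 83–115; arXiv:cs/0110030. Section numbers refer to the arXiv version.
9. Ewald, G., Larman, D.G. and Rogers, C.A. (1970), The Directions of the Line Segments and of the $r$-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space, *Mathematika* 17, 1–20.
10. Grünbaum, B. (2003), *Convex Polytopes*, 2nd ed., Springer, New York.
11. Horst, R. and Tuy, H. (1990), *Global Optimization*, Springer, Berlin.
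12. Kalai, G. and Wigderson, A. (2008), Neighborly Embedded Manifolds, *Discrete & Computational Geometry* 40, 319–324.
13. Kelley, J.E., Jr. (1960), The Cutting-Plane Method for Solving Convex Programs, *Journal of the Society for Industrial and Applied Mathematics* 8, 703–712.
14. McMullen, P. (1970), The Maximum Numbers of Faces of a Convex Polytope, *Mathematika* 17, 179–184.
15. Veinott, A.F., Jr. (1967), The Supporting Hyperplane Method for Unimodal Programming, *Operations Research* 15, 147–152.
16. Yamada, S. and Tanaka, T. (1999), An Outer Approximation Algorithm Guaranteeing Feasibility of Solutions and Approximate Accuracy of Optimality, *Journal of Global Optimization* 14, 267–281.
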